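# Feature Screening by Subsampling With Many Unbalanced Levels: Minimax Sample Sizes and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many independent rows of a massive dataset must be read to screen $p$ qualitative features, each having at most $L$ levels with arbitrary unknown probabilities. The target is the support of the population least-squares fit. We assume that the response has a bounded fourth moment, that the standardized design has condition number at most $\kappa$, and that every important feature adds at least $\rho$ to the $R$-squared of all the others. Both $\kappa$ and $\rho$ are fixed. For large $p$, $L\ge 2\log p$, and screening sizes between a multiple of $(L/\log p)^{1/3}$ and $\sqrt p$, there is a sharp threshold at $\rho=\{(\kappa-1)/(\kappa+1)\}^2$. Above it, the minimax number of rows has order $L^{2/3}(\log p)^{1/3}$, attained by a debiased marginal $R$-squared. Below it, the order is $L/\log(L/\log p)$, and screening is as hard as exact selection. A forward regression attains this second rate, although most levels may never be observed. The matching lower bounds use heteroscedastic or slightly nonadditive models. For exactly additive models with independent Gaussian noise, we prove that the exponent of $L$ still jumps at the same threshold.

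**KEYWORDS:** Feature screening; Forward regression; Minimax lower bound; Qualitative feature; Subsampling

## 1. Introduction

Massive business datasets contain qualitative features such as customer, product and location codes. These features have very many levels, with very unequal frequencies. When the file is too large to process as a whole, the analyst screens the features on a subsample. The first practical question is how large that subsample has to be.

Sure independence screening ranks features by their marginal association with the response (Fan and Lv 2008; Fan, Feng, and Song 2011). Forward regression can also find features whose marginal signal cancels (Wang 2009). For qualitative features, Huang, Li, and Wang (2014) and Zhang (2026) proved screening guarantees with a bounded number of levels. Nowakowski et al. (2022) and Behdin et al. (2026) studied penalized methods that estimate and merge level effects, which requires the levels to be observed.

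Zhu, Pan, Wu, and Wang (2022) brought together subsampling, $R$-squared screening and a diverging number of levels. They use $B$ subsamples of size $n$. Even for signals of constant strength, their conditions require $nB\gg (L^2+\pi_{\min}^{-1})\log p$, where $L$ is the largest number of levels and $\pi_{\min}$ is the smallest level probability. They also require every important feature to be marginally visible, and they leave forward screening and variable selection as open problems.

In this article, we remove the conditions on $\pi_{\min}$ and on marginal signals, and we find the optimal number of rows. Let $\kappa$ bound the condition number of the standardized design. Let each important feature add at least $\rho$ to the $R$-squared of the remaining features. Both numbers are fixed, and the response has a bounded fourth moment. Put

$$
\lambda=\frac{\kappa-1}{\kappa+1},\qquad \Lambda=2+\frac{L}{\log p}.
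$$

For large $p$ and screening sizes between $C\Lambda^{1/3}$ and $\sqrt p$, Theorem 5 shows that the minimax number of rows satisfies

$$
N^*\asymp
\begin{cases}
\Lambda^{2/3}\log p, & \rho>\lambda^2,\\[2pt]
(\Lambda/\log\Lambda)\log p, & \rho<\lambda^2.
\end{cases}
\tag{1.1}
$$

Two procedures attain these rates.

*Debiased marginal screening.* The first procedure deletes the diagonal terms from the between-level sum of squares and averages the result over subsamples. It is optimal above the threshold.

*Extrapolated forward regression.* The second procedure estimates the joint $R$-squared of every small set of features without estimating their coefficients. It recovers the true model exactly for every fixed $\rho$, and it is optimal below the threshold. When $p$ is polynomial in $L$, it reads $O(L/\log L)$ rows. This is fewer than the number of coefficients of one feature.

Several earlier ideas enter the analysis. The first rate in (1.1) is that of high-confidence two-sample testing (Diakonikolas et al. 2021). Our proofs for it adapt Batu et al. (2013), Valiant (2011) and Chan et al. (2014). Savings of a factor $\log L$ are known for functionals of a single discrete distribution (Valiant and Valiant 2011), and we borrow Chebyshev weights and moment matching from Wu and Yang (2016, 2019). Zeng et al. (2024) and Hernández (2026) studied related limits for one covariate with many levels.

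The closest work on several correlated covariates is Kong and Valiant (2018); see also Verzelen and Gassiat (2018). They estimate explained variance from a sublinear sample by approximating the inverse covariance with a polynomial, and we use the same idea. Their guarantee for unknown covariance concerns linear images of independent coordinates with bounded fourth moments, and it depends on the spectrum of the covariance. Dummy variables are not of that form. With unbalanced levels their covariance is also arbitrarily ill conditioned, and the probabilities needed to rescale it cannot be estimated from so few rows.

To our knowledge, three contributions are new. The first is exact selection from a sublinear number of rows under arbitrary level probabilities. The second is a matching lower bound, which shows that below the threshold even a list of $\sqrt p$ candidates costs as much as exact selection. The third is the exact location of the threshold.

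Our model class allows heteroscedasticity and interactions, and the lower bounds in (1.1) use this freedom on a small fraction of the rows. In the narrower model of Zhu et al. (2022), the noise is independent of the features. Our upper bounds still hold there, and $\Lambda^{3/4}\log p$ rows remain necessary below the threshold. We do not determine the minimax rates in that narrower model.

Section 2 describes the model and the two procedures. Section 3 states the theory, and Section 4 lists remaining questions. All proofs are in the appendices.

## 2. Feature Screening With Many Levels

### 2.1. Model and Notations

The rows of the file are independent copies of $(Y,Z_1,\ldots,Z_p)$, where $Y\in\mathbb R$, $Z_j\in\{1,\ldots,L\}$, $L\ge2$ and $p\ge3$. The probabilities $\pi_{jl}=P(Z_j=l)$ are unknown and unrestricted. They may be zero, so the features can have different numbers of levels.

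Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(P)$ inner product and norm. Let $\widetilde Y=Y-EY$ and $E_jf=E(f\mid Z_j)$. Let $\mathcal H_j$ be the space of centered functions of $Z_j$. The population least-squares regression on all dummy variables is

$$
\widetilde Y=\sum_{j=1}^p\gamma_j+\varepsilon,\qquad \gamma_j\in\mathcal H_j,\quad E_j\varepsilon=0\ \text{ for all } j. \tag{2.1}
$$

The true model is $\mathcal M_T=\{j:\gamma_j\ne0\}$. We call (2.1) *exactly additive Gaussian* if $\varepsilon$ is normal and independent of the features.

For $A\subset[p]=\{1,\ldots,p\}$, let $\Pi_A$ be the orthogonal projection onto $\sum_{j\in A}\mathcal H_j$. Define

$$
\mathcal R^2(A)=\|\Pi_A\widetilde Y\|^2,\qquad \Delta_j=\mathcal R^2([p])-\mathcal R^2([p]\setminus\{j\}).
$$

For a standardized response, $\mathcal R^2(A)$ is the population $R$-squared of $A$, and $\Delta_j$ is the loss in $R$-squared from dropping feature $j$.

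### 2.2. Subsampling

We measure cost by the number $N$ of distinct rows read. A row that has not been read is independent of those that have. Hence any scheme that reads $N$ rows can be simulated from $N$ independent rows. This covers random addressing, sequential addressing, divide-and-conquer and adaptive choices of addresses.

Our procedures use disjoint blocks of rows and combine the rows in pairs. A *record* consists of the features of the first row of a pair, together with

$$
\omega=\max\{-\tau,\min(Y-Y',\tau)\}.
$$

Here $Y$ and $Y'$ are the two responses, and $\tau$ is a constant. Thus $|\omega|\le\tau$, and $E\omega=0$ by symmetry.

### 2.3. Feature Screening Measures Via Subsampling

#### 2.3.1. Debiased Marginal Screening

Take $B$ subsamples of $n\ge2$ records each. Within one subsample, let $n_l$ be the number of records with $Z_j=l$, and compute

$$
\frac1n\sum_{l:\,n_l\ge2}\ \frac1{n_l}\sum_{i\ne i':\,Z_{ij}=Z_{i'j}=l}\omega_i\omega_{i'}. \tag{2.2}
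$$

Let $Q_j$ be the average of (2.2) over the subsamples. With $\vartheta=\min(1,n/L)$ and a constant $c_0$, the selected set is $\widehat{\mathcal M}_{\rm DM}=\{j:Q_j\ge2c_0\vartheta\}$.

#### 2.3.2. Extrapolated Forward Regression

For an integer $k\ge1$, let $T_k$ be the Chebyshev polynomial of degree $k$. Define

$$
P_k(x)=\frac{1-T_k(1-x/k)}{kx},\qquad a_k(r)=1-P_k^{(r)}(0),\quad r=0,1,\ldots. \tag{2.3}
$$

We multiply the mean of a level seen $r$ times by $a_k(r)$. In expectation, this compensates for the event that the level is not seen at all.

Take a batch $\mathcal B_0$ of $n$ records, and batches $\mathcal B_1,\ldots,\mathcal B_m$ whose sizes are independent Poisson$(n)$ variables. For a sequence of features $\mathbf j=(j_1,\ldots,j_t)$ with $t\le m$, set $u_0=\omega$. For $i=1,\ldots,t$, define

$$
u_i(l)=a_k(n_l)\times\{\text{mean of }u_{i-1}\text{ over the }n_l\text{ records of }\mathcal B_i\text{ with }Z_{j_i}=l\},
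$$

with $u_i(l)=0$ if $n_l=0$. We regard $u_i$ as a function of a record through $Z_{j_i}$. Let $\widehat M(\mathbf j)$ be the mean of $\omega u_t$ over $\mathcal B_0$. The estimated $R$-squared is

$$
\widehat R^2(A)=\sum_{t=1}^m(-1)^{t-1}\binom mt\kappa^{-t}\sum_{\mathbf j\in A^t}\widehat M(\mathbf j). \tag{2.4}
$$

Put $g=\rho^3/\kappa^2$ and start from $A=\emptyset$.

1. While $|A|\le4/g$ and some feature increases $\widehat R^2(A)$ by at least $g/2$, add the feature with the largest increase.
2. Return $\widehat{\mathcal M}_{\rm EF}=\{j\in A:\widehat R^2(A)-\widehat R^2(A\setminus\{j\})\ge\rho/2\}$.

*Remark 1.* For fixed $\kappa$, $\rho$ and $m$, the procedure evaluates $O(p)$ sequences. With hashing, each evaluation takes $O(n)$ expected operations and memory cells. The computation is therefore linear in the size of the subsample.

## 3. Theoretical Property

Fix $\kappa>1$, $\rho\in(0,1)$ and $K\ge3$. Unless stated otherwise, the positive constants $c$, $C$ and $p_0$ depend only on these three numbers and may change from line to line.

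**Assumption 1 (Moments).** $\operatorname{var}(Y)\le1$ and $E\widetilde Y^4\le K$.

**Assumption 2 (Correlation).** For some $\nu\in[1/\kappa,1]$ and all $g_j\in\mathcal H_j$,

$$
\nu\sum_j\|g_j\|^2\le\Big\|\sum_jg_j\Big\|^2\le\kappa\nu\sum_j\|g_j\|^2.
$$

**Assumption 3 (Minimum signal).** $\Delta_j\ge\rho$ for every $j\in\mathcal M_T$.

Assumption 2 is a two-sided counterpart of Assumption 6 of Zhu et al. (2022), written without a baseline level. It restricts only the dependence between features, and independent features satisfy it whatever their level probabilities. It also makes the $\gamma_j$ unique. Assumption 3 concerns the joint model and says nothing directly about marginal association.

### 3.1. Screening Consistency of the Marginal Measure

The threshold $\lambda^2$ first appears in a variant of Wielandt's inequality (see Horn and Johnson 2013).

**Lemma 1.** Under Assumptions 1 and 2, $\|E_j\widetilde Y\|\ge(\Delta_j^{1/2}-\lambda)/2$ for every $j$.

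Thus correlation between features cannot cancel the marginal signal of a feature with $\Delta_j>\lambda^2$. This leads to the following guarantee.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\rho>\lambda^2$. There are constants $\tau$, $c_0$ and $C$ such that, if $nB\vartheta^2\ge C\log p$, then

$$
P\big(\mathcal M_T\subset\widehat{\mathcal M}_{\rm DM},\ |\widehat{\mathcal M}_{\rm DM}|\le C/\vartheta\big)\ge1-1/p.
$$

In particular, one subsample of $O(\Lambda^{2/3}\log p)$ rows gives sure screening with size $O(\Lambda^{1/3})$.

Appendix A proves Lemma 1 and Theorem 1. For $n\le L$, the condition reads $n^3B\ge CL^2\log p$. Small subsamples can therefore be compensated by a polynomial increase in their number.

### 3.2. Selection Consistency of Extrapolated Forward Regression

We begin with the properties of the weights (2.3). Let $\varphi(x)=E\,a_k(\mathrm{Poisson}(x))$.

**Lemma 2.** We have $a_k(0)=0$, $a_k(r)=1$ for $r\ge k$, and $|a_k(r)|\le2e^k$ for all $r$. Moreover, $|1-\varphi(x)|\le\min\{1,2/(kx)\}$ for $x>0$.

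Consequently,

$$
\sum_l\pi_{jl}\,|1-\varphi(n\pi_{jl})|\le \frac{2L}{kn} \tag{3.1}
$$

for any level probabilities. The weights reduce the bias bound by a factor $k$, at the price of a variance that is exponential in $k$. We take $k$ of order $\log\Lambda$.

**Theorem 2 (Uniform convergence).** Suppose that Assumptions 1 and 2 hold, and fix an integer $s_0$ and $\eta>0$. The parameters $\tau,m,k,n$ can be chosen so that, with probability at least $1-1/p$, the batches use at most $C(\Lambda/\log\Lambda)\log p$ rows and

$$
\max_{|A|\le s_0}|\widehat R^2(A)-\mathcal R^2(A)|\le\eta.
$$

Here $\tau$, $m$ and $C$ depend only on $\kappa,K,s_0,\eta$.

**Theorem 3 (Exact selection).** Suppose that Assumptions 1–3 hold. Tune the estimator as in Theorem 2, with $s_0=\lfloor4/g\rfloor+1$ and $\eta=g/8$. With probability at least $1-1/p$, the procedure reads at most $C(\Lambda/\log\Lambda)\log p$ rows and returns $\widehat{\mathcal M}_{\rm EF}=\mathcal M_T$.

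Appendix B proves Lemma 2 and Theorems 2 and 3. Theorem 3 holds on both sides of the threshold.

### 3.3. Lower Bounds

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. For $\mathcal P'\subset\mathcal P$, let $N^*(d;\mathcal P')$ be the smallest $N$ for which some procedure, possibly randomized, uses $N$ independent rows and satisfies

$$
\inf_{P\in\mathcal P'}P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\big)\ge2/3.
$$

No limit is placed on memory or computation. We consider three subclasses of $\mathcal P$.

- $\mathcal P_{\rm mean}$ contains the laws with $E(\varepsilon\mid Z_1,\ldots,Z_p)=0$.
- $\mathcal P_{\rm exact}$ contains the exactly additive Gaussian laws.
- $\mathcal P_\delta$ contains the laws under which $Y$ is an additive function plus independent Gaussian noise, except on a set of levels of one feature with total probability at most $\delta$.

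**Theorem 4.** Let $p\ge p_0$ and $d\le\sqrt p$.

(a) For every $\rho\in(0,1)$, $N^*(d;\mathcal P_{\rm mean})\ge c\,\Lambda^{2/3}\log p$.

(b) If $\rho<\lambda^2$ and $\delta>0$, then $N^*(d;\mathcal P_\delta)\ge c\,(\Lambda/\log\Lambda)\log p$. Here $c$ and $p_0$ also depend on $\delta$.

(c) If $\rho<\lambda^2$, then $N^*(d;\mathcal P_{\rm exact})\ge c\,\Lambda^{3/4}\log p$.

Appendix C contains the proof. In parts (b) and (c), a partner feature cancels the marginal signal of an important feature. The hidden feature can then be detected only through rows that share a level of the partner. For part (b), we add a small mass of *mirror levels* to the partner. Their frequencies are chosen so that repeated levels reveal almost nothing about the hidden feature either.

### 3.4. Minimax Sample Size

**Theorem 5.** Let $L\ge2$ and $p\ge p_0$.

(a) If $\rho>\lambda^2$ and $C\Lambda^{1/3}\le d\le\sqrt p$, then

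$$
N^*(d;\mathcal P)\asymp L^{2/3}(\log p)^{1/3}+\log p.
$$

(b) If $\rho<\lambda^2$ and $\kappa/\rho\le d\le\sqrt p$, then

$$
N^*(d;\mathcal P)\asymp\frac{L}{\log(2+L/\log p)}+\log p.
$$

In case (b), the minimax number of rows for recovering $\mathcal M_T$ exactly has the same order.

*Proof.* The two displayed rates are of the same order as those in (1.1). Part (a) follows from Theorems 1 and 4(a). Part (b) follows from Theorems 3 and 4(b), together with the bound $|\mathcal M_T|\le\kappa/\rho$ from Appendix B.3. To obtain a fixed number of rows in Theorem 3, stop if the Poisson batch sizes exceed the budget. ∎

*Remark 2.* Take $\kappa=3$, and let $p\ge L$ be polynomial in $L$. If every important feature contributes at least $0.26$ to the $R$-squared, then $L^{2/3}(\log L)^{1/3}$ rows suffice up to a constant. If only $0.24$ is guaranteed, then order $L/\log L$ is necessary and sufficient. Within $\mathcal P_{\rm exact}$, Theorems 1 and 4(c) show that the exponent of $L$ moves from at most $2/3$ to at least $3/4$.

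## 4. Discussion

Under Assumptions 1–3, sure screening needs no lower bound on the level probabilities. Above the threshold $\lambda^2$, a marginal statistic is rate optimal. Below it, extrapolated forward regression is rate optimal, and returning a long list saves only a constant factor over exact selection.

Four questions remain. First, the minimax rates within $\mathcal P_{\rm exact}$ are unknown and may be smaller than (1.1). Second, we have not treated the boundary $\rho=\lambda^2$, or screening sizes of smaller order than $\Lambda^{1/3}$ above the threshold. Third, our theory keeps $\rho$ and $\kappa$ fixed, so it does not cover the vanishing signals allowed by Zhu et al. (2022). Last, the constants in Theorems 2 and 3 are large, and we have not studied finite-sample performance.

## Appendix A: Marginal Screening

### A.1. Preliminaries

All operators act on functions of a record. Give $\mathcal H=\bigoplus_j\mathcal H_j$ the squared norm $\sum_j\|g_j\|^2$, and define $S(g_1,\ldots,g_p)=\sum_jg_j$. For centered $f$, the adjoint is $S^*f=(E_jf)_j$. These are the usual operators of additive regression (Buja, Hastie, and Tibshirani 1989).

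By Assumption 2, $G=S^*S$ has spectrum in $[\nu,\kappa\nu]\subset[1/\kappa,\kappa]$. The same holds for any subset $A$ of the features. Hence, on centered functions, $\Gamma_A=\sum_{j\in A}E_j$ has spectrum in $[1/\kappa,\kappa]$ on the range of $\Pi_A$ and vanishes on its orthogonal complement. On centered functions, therefore,

$$
\sum_j\|E_jf\|^2\le\kappa\|f\|^2,\qquad
\big\|\Pi_A-\{I-(I-\Gamma_A/\kappa)^m\}\big\|\le(1-\kappa^{-2})^m. \tag{A.1}
$$

Let $D=Y-Y'$. Then $E_jD=E_j\widetilde Y$ and $\|\omega\|\le\|D\|\le\sqrt2$. Since $|D-\omega|\le D^2/\tau$ and $ED^4\le16K$,

$$
\|D-\omega\|\le4\sqrt K/\tau. \tag{A.2}
$$

### A.2. Proof of Lemma 1

Assume $\Delta_j>0$. Let $\gamma=(\gamma_j)_j$ and $b=S^*\widetilde Y=G\gamma$. Then $\langle\gamma,G\gamma\rangle=\mathcal R^2([p])\le1$.

The number $\Delta_j$ is the squared $G$-distance from $\gamma$ to the subspace of $\mathcal H$ whose $j$th component is zero. The $G$-orthogonal complement of that subspace is $G^{-1}\mathcal H_j$. Hence there is $u\in\mathcal H_j$ with $\langle u,G^{-1}u\rangle=1$ and $\langle u,\gamma\rangle=\Delta_j^{1/2}$.

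Put $\bar\nu=\nu(1+\kappa)/2$, so that $\|I-G/\bar\nu\|\le\lambda$. Then

$$
\Delta_j^{1/2}=\big\langle G^{-1/2}u,(I-G/\bar\nu)G^{1/2}\gamma\big\rangle+\frac{\langle u,b\rangle}{\bar\nu}
\le\lambda+\frac{\sqrt{\kappa\nu}}{\bar\nu}\|E_j\widetilde Y\|.
$$

The last coefficient is at most $2$, because $\bar\nu\ge\kappa\nu/2$ and $\kappa\nu\ge1$. ∎

### A.3. Proof of Theorem 1

Put $b_0=(\sqrt\rho-\lambda)/4$, $\tau=4\sqrt K/b_0$ and $\eta=b_0^2/(2\tau^2)\le1$. Lemma 1 and (A.2) give $\|E_j\omega\|\ge b_0$ for $j\in\mathcal M_T$.

*Mean.* Conditioning on the levels shows that

$$
EQ_j=\frac1n\sum_lE(n_l-1)_+\,\{E(\omega\mid Z_j=l)\}^2.
$$

Counting the records that repeat an earlier level gives

$$
E(n_l-1)_+=\pi_{jl}\sum_{i=1}^{n-1}\{1-(1-\pi_{jl})^i\}\le n\pi_{jl}.
$$

Thus $0\le EQ_j\le\|E_j\omega\|^2$, and $\sum_jEQ_j\le2\kappa$ by (A.1).

If $\pi_{jl}\ge\eta/L$, then

$$
1-(1-\pi_{jl})^i\ge\tfrac12\min(1,i\eta/L)\ge i\eta\vartheta/(2n),
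$$

so $E(n_l-1)_+\ge n\pi_{jl}\eta\vartheta/8$. The other levels contribute at most $\eta\tau^2=b_0^2/2$ to $\|E_j\omega\|^2$. Therefore $EQ_j\ge3c_0\vartheta$ for $j\in\mathcal M_T$, where $c_0=\eta b_0^2/48$.

*Concentration.* Suppose that a level holds $r\ge1$ records with mean $\bar\omega$. Its contribution to $n$ times (2.2) is $r\bar\omega^2$ minus the mean of the $\omega_i^2$. Adding a record with value $\omega$ changes the first term by $\omega^2-r(\omega-\bar\omega)^2/(r+1)$, and it changes the second by at most $\tau^2$. Levels with zero or one record contribute zero.

Replacing one record therefore changes $Q_j$ by at most $10\tau^2/(nB)$. McDiarmid's inequality and a union bound give

$$
P\big(\max_j|Q_j-EQ_j|\ge c_0\vartheta\big)\le2p\exp(-c\,nB\vartheta^2)\le1/p.
$$

Outside this event, every important feature is selected, and every selected feature has $EQ_j\ge c_0\vartheta$. At most $2\kappa/(c_0\vartheta)$ features have the latter property.

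For the last claim, take $B=1$ and $n=\lceil C\Lambda^{2/3}\log p\rceil$ with $C\ge1$. Since $L\le\Lambda\log p$, we have $\vartheta\ge\Lambda^{-1/3}$. ∎

## Appendix B: Extrapolated Forward Regression

### B.1. Proof of Lemma 2

The polynomial $P_k$ has degree $k-1$, so $a_k(r)=1$ for $r\ge k$. Taylor expansion gives

$$
P_k^{(r)}(0)=\frac{(-1)^rT_k^{(r+1)}(1)}{(r+1)k^{r+2}},\qquad
0\le T_k^{(i)}(1)=\prod_{h=0}^{i-1}\frac{k^2-h^2}{2h+1}\le\frac{k^{2i}}{i!}.
$$

Hence $P_k(0)=1$ and $|P_k^{(r)}(0)|\le k^r/r!\le e^k$. This proves the claims about $a_k$.

Next, $1-\varphi(x)=e^{-x}P_k(x)$. For $x\le2k$, the bounds $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$ give $|P_k(x)|\le\min\{1,2/(kx)\}$. For $x>2k$, we have $|T_k(1-x/k)|\le(2x/k)^k\le e^x$. Thus $|e^{-x}P_k(x)|\le2/(kx)\le1$. ∎

### B.2. Proof of Theorem 2

*Step 1: Reduction to sequences.* Let $M(\mathbf j)=\langle D,E_{j_t}\cdots E_{j_1}D\rangle$. This value is unchanged if $D$ is replaced by $\widetilde Y$. By (A.1), using $M$ in place of $\widehat M$ in (2.4) gives $\mathcal R^2(A)$ with error at most $(1-\kappa^{-2})^m$. Choose $m$ to make this error at most $\eta/2$.

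The absolute coefficients in (2.4) sum to at most $(1+s_0)^m$. It therefore suffices to estimate every $M(\mathbf j)$ within $3\eta'$, where $\eta'=\eta/\{6(1+s_0)^m\}$. By (A.2), we can choose $\tau$ so that

$$
M_\tau(\mathbf j)=\langle\omega,E_{j_t}\cdots E_{j_1}\omega\rangle
$$

is always within $\eta'$ of $M(\mathbf j)$.

*Step 2: Bias.* Define $\Phi_jf=\varphi(n\pi_{jZ_j})E_jf$. This operator is self-adjoint, and $\|\Phi_jf\|_\infty\le2\|f\|_\infty$ by Lemma 2. By (3.1),

$$
|\langle f',(\Phi_j-E_j)f\rangle|\le\frac{2L}{kn}\|f\|_\infty\|f'\|_\infty.
$$

Put $F_0=\langle\omega,\Phi_{j_t}\cdots\Phi_{j_1}\omega\rangle$. Replacing the operators one at a time gives

$$
|F_0-M_\tau(\mathbf j)|\le m2^{m}\tau^2L/(kn). \tag{B.1}
$$

*Step 3: A martingale.* Let $\mathcal F_i$ be generated by $\mathcal B_1,\ldots,\mathcal B_i$. Because the batch sizes are Poisson, the variables $u_i(l)$ are independent across $l$ given $\mathcal F_{i-1}$. Also, $E(u_i\mid\mathcal F_{i-1})=\Phi_{j_i}u_{i-1}$.

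Set $h_t=\omega$ and $h_{i-1}=\Phi_{j_i}h_i$, so that $\|h_i\|_\infty\le2^m\tau$. Let $F_i=\langle h_i,u_i\rangle$, where the inner product is over a fresh record. This agrees with $F_0$ above, and

$$
F_i-F_{i-1}=\sum_l\pi_{j_il}\,E(h_i\mid Z_{j_i}=l)\,\big[u_i(l)-E\{u_i(l)\mid\mathcal F_{i-1}\}\big]. \tag{B.2}
$$

All the $u_i$ are bounded by $U=\tau(2e^k)^m$. Fix a level with $x=n\pi_{j_il}>0$. We claim that the bracket in (B.2) is conditionally sub-Gaussian with variance proxy $CkU^2/x$.

If $x\le2k$, the claim follows from Hoeffding's lemma. If $x>2k$, then $n_l\ge x/2>k$ except with probability $e^{-x/8}$. In that case $u_i(l)$ is an ordinary mean of $n_l$ independent variables bounded by $U$. Hoeffding's inequality gives, for $0<v\le2U$,

$$
P\big\{|u_i(l)-(E_{j_i}u_{i-1})(l)|>v\mid\mathcal F_{i-1}\big\}
\le2e^{-xv^2/(4U^2)}+e^{-x/8}\le3e^{-xv^2/(32U^2)}.
$$

For $v>2U$ the probability is zero. Centering changes the variance proxy only by a constant factor, which proves the claim.

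Summing over the independent levels, (B.2) has conditional variance proxy at most

$$
C\sum_l\pi_{j_il}^2\,\frac{kU^2}{n\pi_{j_il}}=\frac{CkU^2}{n}.
$$

Given $\mathcal F_t$, the difference $\widehat M(\mathbf j)-F_t$ is a centered mean of $n$ independent variables bounded by $\tau U$. Adding the $t+1$ increments, we obtain

$$
P\{|\widehat M(\mathbf j)-F_0|>\eta'\}\le2\exp\{-cn/(ke^{2km})\}. \tag{B.3}
$$

*Step 4: Tuning.* Take

$$
k=\max\{1,\lfloor\log\Lambda/(4m)\rfloor\},\qquad n=\lceil C_1\Lambda(\log p)/k\rceil.
$$

Then $L/(kn)\le1/C_1$, so (B.1) is at most $\eta'$ for large $C_1$. Moreover,

$$
\frac{n}{ke^{2km}}\ge C_1e^{-2m}\,\frac{\Lambda^{1/2}}{k^2}\log p\ge cC_1\log p,
$$

with $c$ independent of $C_1$. There are at most $2p^m$ sequences. For large $C_1$, the probabilities in (B.3) therefore sum to at most $1/(2p)$.

The probability that some batch exceeds $2n$ records is at most $me^{-n/3}\le1/(2p)$. Otherwise at most $2(2m+1)n$ rows are used. Since $k\asymp\log\Lambda$, the theorem follows. ∎

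### B.3. Proof of Theorem 3

For $j\in\mathcal M_T$, we have $\|\gamma_j\|^2\ge\Delta_j\ge\rho$. Assumption 2 gives $\sum_j\|\gamma_j\|^2\le\kappa$. Hence $|\mathcal M_T|\le\kappa/\rho$ and $\sum_j\|\gamma_j\|\le\kappa/\sqrt\rho$.

Suppose that $A$ misses an important feature, and let $e_A=\widetilde Y-\Pi_A\widetilde Y$. Then

$$
\rho\le\mathcal R^2([p])-\mathcal R^2(A)=\sum_j\langle e_A,\gamma_j\rangle\le\frac{\kappa}{\sqrt\rho}\max_j\|E_je_A\|.
$$

Since $\mathcal R^2(A\cup\{j\})-\mathcal R^2(A)\ge\|E_je_A\|^2$, some feature has a true gain of at least $g$.

On the event of Theorem 2, every estimated gain is accurate to within $g/4$. Each added feature therefore has a true gain of at least $g/4$, and at most $4/g$ features are added. Thus the size limit never stops Step 1, and Step 1 cannot stop before $\mathcal M_T\subset A$.

For the final $A$, the loss $\mathcal R^2(A)-\mathcal R^2(A\setminus\{j\})$ is at least $\Delta_j\ge\rho$ if $j\in\mathcal M_T$, and it is zero otherwise. Since $g/4<\rho/2$, Step 2 returns $\mathcal M_T$. ∎

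## Appendix C: Proof of Theorem 4

### C.1. A Reduction

**Lemma 3.** Let $J$ be uniform on a set of at least $p-1$ indices. Consider an experiment consisting of a variable $O$, independent of $J$, and one column of data for each index. Given $(O,J)$, suppose that the columns are independent, that column $J$ has law $Q_1^O$, and that the others have law $Q_0^O$. Put $\chi(O)=\int(dQ_1^O/dQ_0^O)^2\,dQ_0^O$. For every procedure and every $v>0$,

$$
P(J\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p)\le P\{\chi(O)>v\}+\{v\sqrt p/(p-1)\}^{1/2}.
$$

*Proof.* Fix $O$, and let $Q$ be the law under which all columns follow $Q_0^O$. Let $\mathcal A_j=\{j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le\sqrt p\}$. By the Cauchy–Schwarz inequality, $P(\mathcal A_j\mid O,J=j)\le\{\chi(O)Q(\mathcal A_j)\}^{1/2}$. Average over $j$, using Jensen's inequality and $\sum_jQ(\mathcal A_j)\le\sqrt p$. ∎

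In each application, we draw a distribution at random and verify two statements.

- **(R1)** With probability at least $0.9$, the distribution belongs to the relevant class, $J$ is important, and the experiment supplies $N$ independent rows from it.
- **(R2)** With probability at least $0.9$, $\chi(O)\le Cp^{1/4}$.

By (R1), a valid procedure using $N$ rows would succeed with probability at least $0.6$. By (R2) and Lemma 3, its success probability is at most $0.1+Cp^{-1/8}$. For $p\ge p_0$ this is a contradiction, so $N^*>N$.

As a first application, let the features be independent uniform signs. Let $Y=\sqrt vZ_J+\sqrt{1-v}\,e$, where $v\in(\rho,1)$ and $e$ is independent standard normal. This law lies in all three subclasses. Take $O$ to be the $N$ responses. The likelihood ratio is at most $2^N$, so $\chi(O)\le2^N$. Hence $N^*\ge c\log p$.

This proves all parts of Theorem 4 when $\Lambda$ is bounded. From now on, $\Lambda$ exceeds a sufficiently large constant. In particular, $L\ge\Lambda(\log p)/2$.

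### C.2. Proof of Part (a)

Choose $v<1$ and $\alpha\in(0,1/4]$ with $v(1-3\alpha)>\rho$. Let $N=\lfloor c_1L^{2/3}(\log p)^{1/3}\rfloor$, where $c_1$ is a small constant, and put $y=2N/L$. For large $\Lambda$, we have $y\le1$ and $N\ge12\log p$.

Independently for each feature and level, draw a pair of intensities $(x_+,x_-)$ as follows. With probability $\alpha y$, the level is *heavy* and the pair is $(1,1)$. Otherwise the level is *light*. A light level of feature $j\ne J$ has the pair $(y,y)$. A light level of feature $J$ has $(2y,0)$ or $(0,2y)$, with equal probabilities.

Let $\xi$ be a uniform sign and $Y=\sqrt v\,\xi+\sqrt{1-v}\,e$. Given $\xi$, draw the features independently, with level probabilities proportional to $x_\xi$. The features are then mutually independent, and only $Z_J$ depends on $\xi$.

For each feature, the experiment reveals a table of independent Poisson counts with these intensities. If every feature has a total count of at least $N$ for each sign, we can produce $N$ independent rows. Draw the signs and responses, and fill each column from the randomly ordered counts of the appropriate sign.

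*Verification of (R1).* For $j\ne J$, each sign has total intensity at least $2N$. The probability that any of these totals falls below $N$ is at most $2pe^{-N/4}$.

For feature $J$, Chebyshev's inequality shows that the following hold with probability tending to one as $N\to\infty$. Each sign has light intensity at least $5N/4$ and total count at least $N$, and the heavy intensity is at most $3\alpha N$. A light level determines $\xi$, so $\Delta_J\ge v(1-3\alpha)>\rho$ on this event. The law then belongs to $\mathcal P_{\rm mean}$.

*Verification of (R2).* Consider the counts $(r_+,r_-)$ of one level, and put $r=r_++r_-$. Their probabilities under the two hypotheses agree when $r\le1$. For $r\ge2$, they differ by at most $(2y)^r/(r_+!\,r_-!)$. The null probability is at least $\alpha y\exp(-2)/(r_+!\,r_-!)$. The chi-squared divergence for one level is therefore at most

$$
\frac{\exp(2)}{\alpha y}\sum_{r\ge2}\frac{(8y^2)^r}{r!}\le Cy^3.
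$$

The levels are independent, so $\chi\le\exp(CLy^3)\le p^{1/4}$ when $c_1$ is small. ∎

### C.3. A Hidden Feature and Its Partner

Suppose that $\rho<\lambda^2$. Choose positive integers $q_1,q_2$ and numbers $v,\sigma>0$ such that

$$
v+\sigma^2<1,\qquad \frac{\rho}{v}<\frac{q_1}{q_1+q_2}<\lambda^2.
$$

Let $X^\circ$ and $\zeta^\circ$ be independent sums of $q_1$ and $q_2$ independent uniform signs, and let $W=X^\circ+\zeta^\circ$. Write $f$ for the mass function of $X^\circ$. Put $\theta=2^{-q_1}$, the smallest positive value of $f$, and $\beta=\sqrt{v/q_2}$.

Feature 1 is the partner. Each of its $L$ levels has a value $w$ in the support of $W$, a type $s\in\{0,1\}$, and an intensity $x>0$. Type 1 is the mirror type.

Let $\ell\ge L/2$ be the largest multiple of $2^{q_1}$ not exceeding $L$. Let $\psi$ be a map on $[\ell]$ with $|\psi^{-1}(z)|=\ell f(z)$ for every $z$. For $J\in\{2,\ldots,p\}$, generate a row as follows.

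1. Choose $Z_1$ with probability proportional to its intensity, and let $(w,s)$ be its value and type.
2. Draw $\zeta$ from the law of $\zeta^\circ$ given $W=w$, and set $Y=\beta\zeta+\sigma e$.
3. If $s=0$, set $X=w-\zeta$. If $s=1$, draw $X$ from $(f-\theta\,\mathbf 1_{w-\zeta})/(1-\theta)$, where $\mathbf 1_z$ is the point mass at $z$.
4. Draw $Z_J$ uniformly from $\psi^{-1}(X)$. Draw the other features independently and uniformly from $[\ell]$.

On levels of type 0, we have $Y=\beta w(Z_1)-\beta\psi(Z_J)+\sigma e$. This is additive with independent Gaussian noise.

Call the law of $(w,s)$ in a row the *share vector*. The *ideal* share vector has $s=0$ and $w$ distributed as $W$.

**Lemma 4.** There is $\alpha_0>0$ such that the law above belongs to $\mathcal P$, with $\mathcal M_T=\{1,J\}$, whenever the share vector is within $\ell_1$-distance $\alpha_0$ of the ideal one.

*Proof.* The features other than $1$ and $J$ are independent of everything else. The features $Z_1$ and $Z_J$ refine $(w,s)$ and $X$ by independent randomization. This changes neither the additive projections nor the maximal correlation. We may therefore work with $(w,s)$ and $X$.

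At the ideal vector, $X$ is independent of $Y$, and $E(\zeta\mid W)=q_2W/(q_1+q_2)$. Hence

$$
\mathcal R^2(\{J\})=0,\qquad \mathcal R^2(\{1\})=\frac{vq_2}{q_1+q_2},\qquad \mathcal R^2(\{1,J\})=v.
$$

Thus $\Delta_1$ and $\Delta_J$ both exceed $\rho$.

Dembo, Kagan, and Shepp (2001) proved that partial sums of $q_1$ and $q_1+q_2$ terms of a nondegenerate iid sequence with finite variance have maximal correlation $\{q_1/(q_1+q_2)\}^{1/2}$. Here this is less than $\lambda$, which gives Assumption 2 with $\nu=1-\lambda$. Assumption 1 also holds with strict inequalities.

The conditional law of $(X,Y)$ given $(w,s)$ is fixed, and $X$ has full support at the ideal vector. Near that vector, the moments of $Y$ and the two marginal $R$-squared values are therefore continuous in the shares. So is the squared maximal correlation,

$$
\sup_h\ \operatorname{var}[E\{h(X)\mid w,s\}]\big/\operatorname{var}\{h(X)\}.
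$$

Finally, $\mathcal R^2(\{1,J\})\ge\operatorname{var}(Y)-\operatorname{var}\{Y-\beta(w-X)\}$. This lower bound is continuous and equals $v$ at the ideal vector. All the strict inequalities persist in a neighborhood. ∎

For part (b), we also take $\alpha_0\le\delta$, so that the law belongs to $\mathcal P_\delta$.

### C.4. A Bound for Random Levels

Draw $\psi$ uniformly among the admissible maps. Draw the triples $(w,s,x)$ independently for the $L$ levels, with $w$ distributed as $W$ and independent of $(s,x)$. Given $x$, let $R$ be Poisson$(x)$.

**Lemma 5.** Let $\alpha\in(0,\theta]$ be a sufficiently small constant. Suppose that

1. $x\ge x_0$ and $E(x+x^2)\le\alpha$;
2. $E(xs)\le(2\alpha/\theta)\,Ex$;
3. $\sum_{r\ge2}r\,|P(R=r,s=0)-\theta P(R=r)|\le\alpha\Lambda^{-1/2}/4$.

If $Lx_0^2$ exceeds a sufficiently large constant, then (R1) and (R2) hold with $N=\lfloor Lx_0/2\rfloor$.

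*Proof.* For each partner level $l$, generate $R_l\sim\mathrm{Poisson}(x_l)$ rows, and shuffle all the rows. Given the parameters and the total count, these are independent rows from the law in Section C.3.

*Verification of (R1).* The total intensity of each class $(w,s)$ has variance at most $L$. The overall intensity has mean at least $Lx_0$. By Chebyshev's inequality, with probability at least $0.95$ the share vector is within $\alpha_0/2$ of the vector of ratios of expected intensities. By condition 2, that vector is within $4\alpha/\theta\le\alpha_0/2$ of the ideal one. Lemma 4 then applies. The total count is at least $N$ with probability at least $0.95$. This proves (R1).

*The conditional law of the latent values.* Let $O$ contain $(Z_1,Y)$ for all the rows. Call the rows sharing a partner level a *block*. Given $O$, the latent values $X_i$ are independent across blocks. Define

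$$
e_i=\sum_z|P(X_i=z\mid O)-f(z)|,\qquad \mathcal E=\sum_ie_i,\qquad V=\sum_lR_l^2.
$$

For a block of size one, $w$ is distributed as $W$ under either type. Hence $w-\zeta$ has law $f$ and is independent of $Y$. Under either type, $X_i$ given $Y_i$ then has law $f$, so $e_i=0$.

For a block of size $r\ge2$, let $\theta_r=P(s=0\mid R=r)$. Given $r$, the type is independent of $w$ and of the block's values of $\zeta$ and $Y$. Conditional on these variables, $X_i$ has law

$$
\theta_r\mathbf 1_{w-\zeta_i}+(1-\theta_r)\frac{f-\theta\mathbf 1_{w-\zeta_i}}{1-\theta}
=f+\frac{\theta_r-\theta}{1-\theta}\,(\mathbf 1_{w-\zeta_i}-f).
$$

Thus $e_i\le4|\theta_r-\theta|$. Conditions 1 and 3 give $EV\le\alpha L$ and $E\mathcal E\le\alpha L\Lambda^{-1/2}$. By Markov's inequality, with probability at least $0.9$,

$$
V\le20\alpha L,\qquad \mathcal E^2/L\le400\alpha^2L/\Lambda\le400\alpha^2\log p. \tag{C.1}
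$$

*Verification of (R2).* We use an overlap calculation familiar from block models (Banks et al. 2016). The null columns are uniform. At the column $(l_i)_i$, the likelihood ratio is

$$
E\Big[\prod_i\frac{\mathbf 1\{\psi(l_i)=X_i\}}{f(X_i)}\ \Big|\ O\Big].
$$

Let $(\psi',X')$ be a conditionally independent copy of $(\psi,X)$. Define

$$
\Omega(z,z')=\frac{|\psi^{-1}(z)\cap\psi'^{-1}(z')|}{\ell f(z)f(z')}-1,\qquad \Omega_*=\max_{z,z'}|\Omega(z,z')|.
$$

Squaring the likelihood ratio and averaging over the uniform column gives

$$
\chi(O)=E\Big[\prod_i\{1+\Omega(X_i,X_i')\}\ \Big|\ O\Big].
$$

Condition also on $\psi$ and $\psi'$, which are independent of $(O,X,X')$. The expectation factors over the blocks into nonnegative terms. Since $\sum_zf(z)\Omega(z,z')=0$, the conditional mean of $\Omega(X_i,X_i')$ is at most $\Omega_*e_i$ in absolute value.

Expand the product within a block of size $r$, and bound the terms of degree two or more by their maxima. The factor of that block is at most

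$$
\Omega_*\sum_{i\in\text{block}}e_i+(1+\Omega_*)^r-r\Omega_*
\le\exp\Big(\Omega_*\sum_{i\in\text{block}}e_i+r^2\Omega_*^2\Big),
$$

where we used $\exp(t)-t\le\exp(t^2)$. Consequently,

$$
\chi(O)\le E_{\psi,\psi'}\exp(\mathcal E\Omega_*+V\Omega_*^2).
$$

The overlaps are hypergeometric. The inequality of Hoeffding (1963) for sampling without replacement gives $P(\Omega_*>t)\le C\exp(-\theta^3Lt^2)$. With $c_2=\theta^3/2$, it follows that $E\exp(c_2L\Omega_*^2)\le C$. Also,

$$
\mathcal E\Omega_*\le\frac{c_2L\Omega_*^2}{2}+\frac{\mathcal E^2}{2c_2L}.
$$

Choose $\alpha$ so that $20\alpha\le c_2/2$ and $200\alpha^2/c_2\le1/4$. On the event (C.1), we then have $\chi(O)\le Cp^{1/4}$. ∎

### C.5. Proof of Part (c)

Let every level have $s=0$ and $x=x_0=\alpha\Lambda^{-1/4}/2$. The model is then exactly additive Gaussian. Conditions 1 and 2 of Lemma 5 are immediate. The sum in condition 3 is at most $E\{R(R-1)\}=x_0^2\le\alpha\Lambda^{-1/2}/4$. Finally, $Lx_0^2\ge c\Lambda^{1/2}$ is large. Lemma 5 gives

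$$
N^*>Lx_0/2\ge c\Lambda^{3/4}\log p. \qquad ∎
$$

### C.6. Proof of Part (b)

Put $k=\lceil\log_2\Lambda\rceil$, $x_0=\alpha/(24k)$ and $x_1=k/12$.

*A signed measure.* Let $h$ be a polynomial of degree at most $k$ with $h(0)=0$. Markov's inequality for polynomials gives

$$
\sup_{[0,x_1]}|h'|\le\frac{2k^2}{x_1}\sup_{[0,x_1]}|h|=24k\sup_{[0,x_1]}|h|.
$$

Thus $\sup_{[0,x_0]}|h|\le\alpha\sup_{[0,x_1]}|h|$. Since $\alpha<1$, it follows that $|h(x_0)|\le\alpha\sup_{[x_0,x_1]}|h|$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\mu'$ on $[x_0,x_1]$, of total variation at most $\alpha$, with $h(x_0)=\int h\,d\mu'$ for all such $h$. Let $\mu=\mathbf 1_{x_0}-\mu'$. Then

$$
\int x^i\,d\mu=0,\qquad 1\le i\le k. \tag{C.2}
$$

The positive part $\mu^+$ has mass at most $1+\alpha$ and has an atom of at least $1-\alpha$ at $x_0$. The negative part $\mu^-$ has mass at most $\alpha$.

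*The law of a level.* With a normalizing constant $c_*$, define

$$
P(s=0,x\in du)=\frac{c_*\,\mu^+(du)}{(1-\theta)u},\qquad
P(s=1,x\in du)=\frac{c_*\,\mu^-(du)}{\theta u}.
$$

The atom at $x_0$ forces $c_*\le2x_0$. Since $\alpha\le\theta\le1/2$, we have $c_*/2\le Ex\le4c_*\le8x_0$. Therefore

$$
E(x+x^2)\le8x_0(1+x_1)\le\alpha,\qquad E(xs)\le c_*\alpha/\theta\le(2\alpha/\theta)Ex.
$$

These are conditions 1 and 2 of Lemma 5.

For condition 3, the definition of the law gives

$$
r\{P(R=r,s=0)-\theta P(R=r)\}=c_*\int\frac{\exp(-x)\,x^{r-1}}{(r-1)!}\,d\mu(x).
$$

Expand $\exp(-x)$ in its power series. For $r\ge2$ the integrand has no constant term, and (C.2) removes the powers $1,\ldots,k$. After summing over $r$, the absolute coefficients of $x^i$ total at most $2^i/i!$. Since $\mu$ has total variation at most $2$, the sum in condition 3 is at most

$$
2c_*\sum_{i>k}\frac{(2x_1)^i}{i!}\le4x_0\sum_{i>k}2^{-i}\le\frac{\alpha}{6\Lambda}.
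$$

The first inequality uses $i!\ge(i/3)^i$. Thus condition 3 holds.

Finally, $Lx_0^2\ge c\Lambda/\log^2\Lambda$ is large. Lemma 5 gives

$$
N^*>\frac{Lx_0}{2}=\frac{\alpha L}{48k}\ge c\,\frac{\Lambda}{\log\Lambda}\log p. \qquad ∎
$$
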